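# Interpolated Adversarial Training of Linear Classifiers: Tractable with Two Classes, PPAD-Complete with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated Adversarial Training (IAT) attacks each example and then trains on Mixup interpolations of the results. Its theory studies a loss that the method is taken to minimize. We determine how far this reading can be turned into a guarantee for linear classifiers with an intercept, cross-entropy loss, a fixed Beta mixing law and an $\ell_\infty$ attack of radius $\epsilon$. In this setting adversarial training and Mixup are each convex problems.

With two classes, IAT is convex in disguise. If ties in the attack are broken consistently, the rest points of its update are exactly the global minimizers of its loss. An approximate rest point can be found in time polynomial in the input size and $1/\epsilon$.

With three classes, no such guarantee is possible unless all of PPAD is solvable in polynomial time. Finding a point where the update is at most a small constant times $\epsilon$ is PPAD-complete, on instances with $\epsilon$ inverse polynomial in the dimension. Unconditionally, for small $\epsilon$ there is a four-dimensional dataset on which IAT with an exact or FGSM attack almost surely fails to converge, from every initialization and for every bounded, non-summable step-size schedule.

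**Keywords:** Adversarial Robustness, Mixup, Convergence, PPAD

## 1. Introduction

Adversarial training (Madry et al., 2018) makes classifiers robust at a cost in clean accuracy. Lamb et al. (2019) recovered much of that accuracy by applying Mixup (Zhang et al., 2018) to both the clean and the attacked examples. A step of their method, IAT, costs about as much as a step of adversarial training. They explain its success through theorems about a combined loss $\mathcal L=(\mathcal L_c+\mathcal L_a)/2$.

The natural next improvement is a proof that the algorithm minimizes $\mathcal L$, or at least comes to rest. For adversarial training the corresponding fact follows from Danskin's theorem, because the attack maximizes the same loss that the learner minimizes. In IAT the attack maximizes the loss *before* mixing, and the learner minimizes the loss *after* mixing. We study this mismatch for linear classifiers, where each ingredient on its own is a convex problem.

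**Our contribution:** The results hold for every Beta mixing law with fixed rational parameters.

- For two classes, the rest points of IAT with consistent tie-breaking are the global minimizers of $\mathcal L$ and solve a convex program. Approximate rest points can be found in time polynomial in the input size and $1/\epsilon$: Section 5.1.
- For three classes and small $\epsilon$, we construct a dataset in $\mathbb R^4$ on which IAT with an exact or FGSM attack almost surely keeps oscillating at scale $\epsilon$: Section 5.2.
- For three classes, finding an approximate rest point is PPAD-complete, while the same problem without Mixup is solvable in polynomial time. The hardness holds simultaneously for exact attacks, FGSM and PGD: Section 5.3.

The negative results concern optimization on constructed data. They do not show that IAT produces inaccurate or non-robust classifiers.

## 2. Related Work

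**Theory of Mixup and IAT:** Zhang et al. (2021) and Lamb et al. (2019) relate Mixup losses to robustness and generalization. Chidambaram et al. (2022) and Oh and Yun (2023) study the convex Mixup loss of binary linear classifiers. Lau et al. (2021) observe that an interpolation of optimal perturbations need not be optimal for the interpolated input. They and Bunk et al. (2021) optimize the attack against the mixed loss. We know of no earlier convergence or complexity analysis of the IAT update.

**Dynamics of adversarial training:** Charles et al. (2019) prove convergence guarantees for linear adversarial training on separable data. Balcan et al. (2023) show that alternating *best responses* can cycle for a linear classifier, while direct minimization of the adversarial loss avoids the problem. Our example defeats gradient steps however slowly they are taken, and our hardness result applies to every algorithm. Robey et al. (2024) deliberately give the attacker and the learner different objectives.

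**Hardness of learning equilibria:** Local min-max points of nonconvex-nonconcave functions are PPAD-hard to find (Daskalakis et al., 2021; Bernasconi and Castiglioni, 2026). A rest point of IAT is a form of performatively stable point (Perdomo et al., 2020). The closest result to ours is that of Anagnostides et al. (2026), who prove that finding such points is PPAD-complete, even for a quadratic loss. Their reduction encodes the hard problem in the map from models to data distributions. In our setting that map is the standard attack, the model is logistic regression, and the reduction controls only the training set and the radius.

We reduce from the Pure-Circuit problem of Deligkas et al. (2022), and borrow their idea of implementing its gates by thresholds. Defining rest points by convexification follows Filippov (1988).

## 3. Background

### 3.1 Linear Classifiers and Mixup

The data are $(x_i,y_i)_{i\le n}$ with $x_i\in[-1,1]^d$, and every class occurs. The loss is $\ell(z,y)=h(z)-y^\top z$.

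- With two classes, $y_i\in\{0,1\}$, $f_\theta(x)=w^\top x+b$ and $h(z)=\log(1+e^z)$.
- With three classes, $y_i\in\{e_1,e_2,e_3\}$, $f_\theta(x)=Wx+b$ and $h(z)=\log\sum_k e^{z_k}$.

Write $\mathrm{sm}=\nabla h$. With three classes, adding a multiple of $\mathbf 1$ to $b$ or to a column $w_c$ of $W$ changes nothing. We therefore take these vectors in the plane $V=\{z\in\mathbb R^3:\mathbf 1^\top z=0\}$, on which $\nabla^2h$ is positive definite. Unmarked norms are Euclidean.

Fix a Beta law with positive rational parameters for the mixing weight $\lambda$. Averaging it with the law of $1-\lambda$ leaves the loss unchanged, so we assume that $\lambda$ is symmetric about $1/2$. For example weights $\mu_i$, equal to $1/n$ by default, the Mixup loss of the logits $z=(z_i)$ is the convex function

$$
\Phi(z)=\sum_{i,j}\mu_i\mu_j\,\mathbb E\,\ell\big(\lambda z_i+(1-\lambda)z_j,\ \lambda y_i+(1-\lambda)y_j\big).\tag{1}
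$$

For a linear model, mixing inputs and mixing logits are the same operation. The gradient is $\nabla_{z_i}\Phi=\mu_i g_i(z)$, where

$$
g_i(z)=2\sum_j\mu_j\,\mathbb E\Big[\lambda\Big(\mathrm{sm}\big(\lambda z_i+(1-\lambda)z_j\big)-\lambda y_i-(1-\lambda)y_j\Big)\Big].\tag{2}
$$

Rational weights can be realized by repeating examples. Expectations of Lipschitz functions of $\lambda$ can be computed to inverse-polynomial accuracy in polynomial time by quadrature.

### 3.2 Adversarial Attacks

An attack chooses $\delta=(\delta_i)$ with $\|\delta_i\|_\infty\le\epsilon\le1$. The derivative of the loss of example $i$ in input coordinate $c$, at the perturbation $\delta'$, is

$$
\big(\mathrm{sm}(f_\theta(x_i+\delta'))-y_i\big)^\top w_c.\tag{3}
$$

Call $\delta$ **$\kappa$-admissible at $\theta$** if two conditions hold for all $i$ and $c$:

- $\delta_{ic}=\epsilon$ whenever (3) exceeds $\kappa\epsilon$ for all $\|\delta'\|_\infty\le\epsilon$;
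- $\delta_{ic}=-\epsilon$ whenever (3) is below $-\kappa\epsilon$ for all $\|\delta'\|_\infty\le\epsilon$.

Exact maximizers of the loss are $0$-admissible, and so is FGSM (Goodfellow et al., 2015). The same holds for PGD started at $x_i$ with total step length at least $\epsilon$, which includes the attack used by Lamb et al.

## 4. Interpolated Adversarial Training

For a fixed $\delta$, put $z_i=f_\theta(x_i)$, $\hat z_i=f_\theta(x_i+\delta_i)$ and

$$
\Psi_\delta(\theta)=\tfrac12\Phi(z)+\tfrac12\Phi(\hat z),\qquad G(\theta;\delta)=\nabla\Psi_\delta(\theta).
$$

Each $\Psi_\delta$ is convex. The IAT loss $\mathcal L(\theta)$ is $\Psi_\delta(\theta)$ with $\delta$ an exact attack at $\theta$. Column $c$ of $G$ is

$$
G_c=\tfrac12\sum_i\mu_i\big[g_i(z)\,x_{ic}+g_i(\hat z)\,(x_{ic}+\delta_{ic})\big].\tag{4}
$$

IAT runs the attack at $\theta_t$ to obtain $\delta_t$, and sets

$$
\theta_{t+1}=\theta_t-\eta_t\hat G_t.\tag{5}
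$$

Here $\hat G_t$ is either $G(\theta_t;\delta_t)$ or its unbiased estimate from a minibatch of independently sampled triples $(i,j,\lambda)$.

The attack is discontinuous in $\theta$, so a point of rest may have to balance several attacks.

**Definition.** A point $\theta$ is a **$\kappa$-rest point** if some convex combination of updates $G(\theta;\delta)$, each with $\delta$ $\kappa$-admissible at $\theta$, has all entries at most $\kappa\epsilon$ in absolute value.

The term $\delta_{ic}$ contributes at most $\epsilon/2$ to each entry of (4), so $\epsilon$ is the natural unit for the tolerance. The definition is permissive, which strengthens a hardness result.

For a fixed rational $\kappa\in(0,1]$, let $\mathrm{Rest}_K(\kappa)$ be the following problem. Given a rational $K$-class dataset and the integer $1/\epsilon$ in unary, output a $\kappa$-rest point.

## 5. Theoretical Analysis

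Appendix A proves the key lemma for three classes. Appendix B contains the remaining proofs.

### 5.1 The Effect of IAT with Two Classes

Let $s_i=2y_i-1$. An exact attack is given by $\delta_i=-\epsilon s_i\xi$ with $\xi\in\partial\|w\|_1$. We say that ties are broken *consistently* if all examples use the same $\xi$. Define the convex function

$$
F(w,b,q)=\tfrac12\Phi(z)+\tfrac12\Phi(z-\epsilon qs),\qquad z_i=w^\top x_i+b.
$$

Then $\mathcal L(w,b)=F(w,b,\|w\|_1)$. Mixup penalizes overconfidence, so $F$ is not monotone in $q$. The usual reason for relaxing $q=\|w\|_1$ to an inequality is therefore unavailable. Nevertheless, the relaxation is exact.

**Theorem 1.** *For two classes, the following sets coincide and are nonempty:*

1. *the points $(w,b)$ with $G=0$ for some exact attack with consistent ties;*
2. *the global minimizers of $\mathcal L$;*
3. *the $(w,b)$-parts of the minimizers of $F$ over the convex cone $q\ge\|w\|_1$.*

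*Moreover, $\mathrm{Rest}_2(\kappa)$ is solvable in polynomial time for every fixed $\kappa$.*

### 5.2 The Effect of a Third Class on Convergence

In the next theorem the attack is either an exact maximizer or FGSM with $\operatorname{sign}(0)$ taken in $\{\pm1\}$. Identical examples receive identical perturbations.

**Theorem 2.** *There are constants $\rho,\epsilon_0>0$, depending only on the mixing law, with the following property. For each rational $\epsilon\in(0,\epsilon_0]$ there is a three-class dataset of bounded size in $[-1,1]^4$ such that, for every initialization and every bounded sequence of positive step sizes with $\sum_t\eta_t=\infty$:*

1. *almost surely, no tail of the sequence (5) lies in a ball of radius $\rho\epsilon$, and in particular the sequence does not converge;*
2. *with full batches and $\eta_t\to0$, some tail lies in a ball of radius $O(\epsilon)$.*

Thus with full batches and decaying steps the iterates remain bounded and oscillate with amplitude $\Theta(\epsilon)$.

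### 5.3 The Effect of a Third Class on Complexity

A different optimizer cannot remove the difficulty in general.

**Theorem 3.** *There is a constant $\kappa_0>0$, depending only on the mixing law, such that $\mathrm{Rest}_3(\kappa)$ is PPAD-complete for every fixed rational $\kappa\in(0,\kappa_0]$. The hard instances have $n=O(d)$ and $\epsilon=1/\mathrm{poly}(d)$.*

Mixup without an attack is a smooth convex problem. The next proposition records the standard fact that adversarial training without Mixup is also easy, under the same definition of a solution.

**Proposition 1.** *If the mixing law is replaced by the uniform law on $\{0,1\}$, then $\mathrm{Rest}_3(\kappa)$ is solvable in polynomial time for every fixed $\kappa$.*

The mechanism behind Theorems 2 and 3 is visible in (3) and (4). Put $p_i=\mathrm{sm}(z_i)-y_i$. For small $\epsilon$, the perturbation $\delta_{ic}$ flips when $w_c$ crosses the line $p_i^\top w_c=0$. At that moment the update jumps by a multiple of $g_i$.

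Without Mixup, $g_i=p_i$. With two classes, both are scalars. With Mixup and three classes, $g_i$ need not be parallel to $p_i$. We can then arrange $p_i^\top g_j\ne0$ while $p_j^\top g_i=0$, so that one switch influences another without being influenced in return. One-way influences suffice to build circuits.

## 6. Conclusion

For binary linear classifiers, the IAT loss of Lamb et al. (2019) describes exactly where their algorithm can come to rest under consistent tie-breaking. A third class rules out a general convergence theorem and, unless PPAD is easy, any efficient way to find approximate rest points. Attacking the mixed examples instead restores convexity for linear models with any number of classes, because the objective becomes an average of maxima of convex functions.

Our constructions use a small radius and act on the weights at the scale of that radius. Whether the same oscillations affect deep networks on natural data remains open.

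## Appendix A. Lemma on Simulating Threshold Networks

Put $p(r)=(-1,r,1-r)\in V$. Let $v(r')$ and $v_0$ be the vectors in $V$ that satisfy, for all $r$,

$$
p(r)^\top v(r')=r-r',\qquad p(r)^\top v_0=1.
$$

A **design** is a list of rationals $(r_k,r_k',m_k)_{k\le Q}$ with distinct $r_k\in(\frac12,1)$, with $r'_k\in(0,1)$ and $r_1'\ne r_2'$, and with $m_k>0$. Define

$$
\Gamma_{kl}=m_l(r_k-r'_l).
$$

We first build a two-dimensional *base dataset*. It has three *anchors*, one per class, and $Q$ light *probes* of class 1. The index $\tau$ ranges over all base points, and $k,l$ range over probes.

Given a minimizer $\theta^0$ of the base Mixup loss, let $z^0_\tau$ be its logits and let $g_\tau$ be the value of (2) there. Define

$$
p_\tau=\mathrm{sm}(z_\tau^0)-y_\tau,\qquad \bar p_\tau=\frac{p_\tau}{|p_\tau^\top y_\tau|},\qquad
S_\tau=2\sum_{\tau'}\mu_{\tau'}\mathbb E\big[\lambda^2\nabla^2h\big(\lambda z^0_\tau+(1-\lambda)z^0_{\tau'}\big)\big].
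$$

Let $S=\sum_{\text{anchors}}\mu_\tau S_\tau$, viewed as an operator on $V$.

**Lemma 1.** *For each design there are base datasets indexed by small rational $\mu>0$, with rational weights and rational features in $[-1,1]^2$, that have minimizers $\theta^0$ with the following properties as $\mu\to0$. Write $\bar g_\tau=\mu_\tau g_\tau/\mu$.*

1. *For the probes, $\bar p_k\to p(r_k)$. For the anchors, $\bar p_\tau$ tends to $p(\frac12)$, $-\frac12p(2)$ and $-\frac12p(-1)$.*
2. *For the probes, $\bar g_k\to m_kv(r'_k)$. For the anchors, $\bar g_\tau$ stays bounded.*
3. *There are rationals $\bar s=\bar s(\mu)>0$ such that $\bar S:=S/\bar s$ tends to the identity.*
4. *For small $\mu$, both weight columns of $\theta^0$ have nonzero inner product with every $p_\tau$.*

**Proof.** *Anchors.* Consider (1) on $V^3$ for three equally weighted points with labels $e_1,e_2,e_3$. The terms with $i=j$ make it strictly convex.

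Since $h(z)\ge\max_kz_k$, it dominates the nonnegative, positively homogeneous function obtained by replacing $h$ with $\max$. Suppose that function vanishes at $z$. Then for all $i\ne j$ and $\lambda\in(0,1)$, coordinates $i$ and $j$ of $\lambda z_i+(1-\lambda)z_j$ are both maximal. Letting $\lambda\to1$ shows that all coordinates of $z_i$ are equal, so $z_i=0$. Hence the loss is coercive.

By symmetry, its unique minimizer has the form $z_j^*=\zeta(e_j-\frac13\mathbf 1)$. We have $\zeta\neq0$, because $g_j(0)=2\mathbb E[\lambda^2](\frac13\mathbf 1-e_j)\ne0$. So the $z_j^*$ are affinely independent in $V$.

*Probes.* For a weightless point of class 1 with logits $z$, formula (2) becomes

$$
g(z)=\tfrac23\sum_{j=1}^3\mathbb E\Big[\lambda\Big(\mathrm{sm}\big(\lambda z+(1-\lambda)z_j^*\big)-\lambda e_1-(1-\lambda)e_j\Big)\Big].
$$

Fix $k$, and let $z(t)$ be the projection of $(t,\log r_k,\log(1-r_k))$ onto $V$. Then $\mathrm{sm}(z(t))-e_1$ is a positive multiple of $p(r_k)$.

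As $t\to+\infty$, the quantity $p(r_k')^\top g(z(t))$ tends to $-2\mathbb E[\lambda(1-\lambda)]<0$. As $t\to-\infty$, the first softmax coordinate tends to zero, so the lower limit of this quantity is at least $2\mathbb E[\lambda^2]>0$. Choose $t$ where it vanishes, and call the resulting point $z^{(k)}$.

The map $g$ is the gradient of a strictly convex function on $V$ that is invariant under swapping coordinates 2 and 3. Apply strict monotonicity of $g$ to $z^{(k)}$ and its swapped copy. Since $r_k>\frac12$, this gives $\Delta_k:=(e_2-e_3)^\top g(z^{(k)})>0$. The function $r\mapsto p(r)^\top g(z^{(k)})$ is affine, has slope $\Delta_k$ and vanishes at $r'_k$. Therefore $g(z^{(k)})=\Delta_kv(r'_k)$.

*Features and weights.* Choose an isomorphism $B:\mathbb R^2\to V$ whose columns are orthogonal to none of the limit vectors in item 1. Scale it so that all points $B^{-1}z_j^*$ and $B^{-1}z^{(k)}$ lie in $(-1,1)^2$. Give the base points rational features that converge to these points. Give probe $k$ a rational weight $\mu_k$ with $\mu_k/\mu\to m_k/\Delta_k$, and let the anchors share the remaining weight equally.

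As functions of $\theta$, the resulting convex losses converge pointwise to a strictly convex, coercive function with minimizer $(B,0)$. So minimizers $\theta^0$ exist for small $\mu$ and converge to $(B,0)$. This proves items 1 and 4, and item 2 for the probes.

Stationarity reads $\sum_\tau\bar g_\tau\,(x_\tau^\top,1)=0$. The anchors' vectors $(x_\tau^\top,1)$ converge to a basis of $\mathbb R^3$, so the anchors' $\bar g_\tau$ are bounded. Finally, the limit of $S$ is positive definite on $V$ and commutes with all coordinate permutations. It is therefore a positive multiple of the identity. ∎

A **network** is a graph on $\{1,\dots,N\}$ of maximum degree at most 3, with edge signs $s_{cc'}=\pm1$, node types $k(c)\le Q$ and rational offsets $a_c\in[-5,5]$. Writing $\iota_c$ for the standard basis of $\mathbb R^N$, put

$$
C=I+\tfrac1{16}\sum_{\text{edges }cc'}(\iota_c+s_{cc'}\iota_{c'})(\iota_c+s_{cc'}\iota_{c'})^\top .
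$$

Then $1\le C_{cc}\le\frac54$, and $C_{cc'}=s_{cc'}/16$ on edges. The absolute row sums of $C$ are at most $\frac32$. Those of $C^{-1}$ are at most 1, by diagonal dominance.

The definition gives $C=UU^\top$, where $U$ is rational, has $M\le3N$ columns, and has entries in $[-1,1]$. Thus the columns $\chi_1,\dots,\chi_M$ of $C^{-1}U$ lie in $[-1,1]^N$ and satisfy $\sum_j\chi_j\chi_j^\top=C^{-1}$.

**Lemma 2.** *Fix a design and $\gamma\in(0,1)$. There are positive rationals $\kappa_0,\Lambda$ and an integer $J$ with the following property. From a network and a rational $\epsilon\in(0,(2N)^{-J}]$, one can compute in polynomial time a dataset of $O(N)$ examples in $[-1,1]^{N+2}$. For each of its $\kappa_0$-rest points, put*

$$
\omega_c=\frac{\Lambda}{\epsilon M}\,w_c,\qquad u_c=p(r_{k(c)})^\top\omega_c\qquad(c\le N).
$$

*Then there is $\sigma\in[-1,1]^N$ such that, for all $c$,*

$$
\Big|u_c-a_c+\sum_{c'}C_{cc'}\Gamma_{k(c)k(c')}\sigma_{c'}\Big|\le\gamma,
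\qquad
\sigma_c=\operatorname{sign}(u_c)\ \text{ if }|u_c|\ge\gamma.\tag{A.1}
$$

**Proof.** *Step 1: constants.* Let $\gamma'=\gamma/30$. Let $g_{\max}$ bound $\sum_\tau\|\bar g_\tau\|$ for all small $\mu$, and put $R=3(2g_{\max}+3)$.

For every base point $\tau$ other than probe $k(c)$, Lemma 1 shows that $\bar p_\tau^\top v(r_{k(c)})$ has a nonzero limit. Let $\varsigma_{\tau c}$ be its sign. Put

$$
\omega_c^0=T\,v(r_{k(c)})+a_cv_0,
$$

where the integer $T$ is so large that, for all small $\mu$,

$$
\varsigma_{\tau c}\,\bar p_\tau^\top\omega\ge1\quad\text{whenever }\tau\neq k(c)\text{ and }\|\omega-\omega^0_c\|\le R+1.\tag{A.2}
$$

Next, fix $\mu$ so small that item 4 of Lemma 1 holds, $\bar g_1$ and $\bar g_2$ are linearly independent, $\|\bar S^{-1}\|\le2$, and

$$
|p(r_k)^\top\bar S^{-1}\bar g_l-\Gamma_{kl}|\le\tfrac\gamma3,\qquad
|\bar p_k^\top\bar g_k-\Gamma_{kk}|\le\gamma,\qquad
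|(\bar p_k-p(r_k))^\top\omega|\le\tfrac\gamma2,\tag{A.3}
$$

the last for all $\omega$ within $R+1$ of any possible $\omega_c^0$.

Put $\Lambda=2\bar s/\mu$. Choose $\kappa_0\le1$ with $2\sqrt3\,\kappa_0/\mu\le\gamma'$ and with $\kappa_0\le|p_\tau^\top y_\tau|\gamma/(4\Lambda)$ for all $\tau$. None of these constants depends on the network.

Below, $O^*(\epsilon^j)$ denotes $\epsilon^j$ times a quantity bounded by a fixed polynomial in $N$. We choose $J$ last, so that every $O^*(\epsilon)$ term is as small as required.

*Step 2: the dataset.* Coordinates $N+1$ and $N+2$ carry the base features. Split each anchor into $2M$ equally weighted copies, whose first $N$ features are $\pm\chi_1,\dots,\pm\chi_M$. Define

$$
E_c=\bar S(C^{-1}\omega^0)_c+\sum_{\tau\ne k(c)}\varsigma_{\tau c}\bar g_\tau,
$$

and choose rationals $\phi_{1c},\phi_{2c}=O(1)$ with

$$
\|2\phi_{1c}\bar g_1+2\phi_{2c}\bar g_2+E_c\|\le\gamma'.
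$$

These can be computed in polynomial time. Indeed, $(C^{-1}\omega^0)_c$ is rational and bounded, and everything else is one of finitely many real constants, needed only to constant precision.

For $c\le N$, feature $c$ of probes 1 and 2 is $\epsilon\phi_{1c}$ and $\epsilon\phi_{2c}$ respectively. For the other probes it is zero. Repeating examples realizes all weights with $O(M)$ examples. Extend $\theta^0$ by $w_1=\dots=w_N=0$.

*Step 3: localization.* Let $\Psi^0$ be the unattacked loss with $\phi$ set to zero. By base stationarity and the symmetry of the $\pm\chi_j$, we have $\nabla\Psi^0(\theta^0)=0$.

On the ball $\|\theta-\theta^0\|\le1/N$ the logits are $O(1)$. The anchors' terms with $i=j$ in (1), together with $C^{-1}\succeq\frac23I$, then give $\nabla^2\Psi^0\succeq I/\mathrm{poly}(N)$ on this ball. On the same ball, $\|\nabla\Psi_\delta-\nabla\Psi^0\|=O^*(\epsilon)$ for every $\delta$.

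Hence there is a radius $R_\epsilon=O^*(\epsilon)$, with $\epsilon\le R_\epsilon\le1/N$, such that every $\delta$ satisfies

$$
\langle G(\theta;\delta),\theta-\theta^0\rangle>\epsilon\sqrt{3(N+3)}\,\|\theta-\theta^0\|\tag{A.4}
$$

on the sphere $\|\theta-\theta^0\|=R_\epsilon$. Each $\Psi_\delta$ is convex, so its radial derivative is nondecreasing, and (A.4) also holds outside this sphere. Consequently, if any convex combination of updates at $\theta$ has all entries at most $\epsilon$ in absolute value, then $\|\theta-\theta^0\|<R_\epsilon$.

*Step 4: linearization.* Let $\|\theta-\theta^0\|\le2R_\epsilon$, and let $\delta$ be $\kappa_0$-admissible at $\theta$. Every perturbed copy of the base point $\tau$ has logits $z_\tau^0+O^*(\epsilon)$.

By (3) and item 4 of Lemma 1, the attack in the two base coordinates is forced, and it is the same for all copies of $\tau$.

For $c\le N$, expression (3) equals $p_\tau^\top w_c+O^*(\epsilon^2)$. Let $\sigma_{\tau c}$ be the average of $\delta_{ic}/\epsilon$ over the copies of $\tau$. The choice of $\kappa_0$ gives

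$$
\sigma_{\tau c}=\operatorname{sign}(\bar p_\tau^\top\omega_c)\quad\text{if }|\bar p_\tau^\top\omega_c|\ge\gamma/2.\tag{A.5}
$$

Both $z_i$ and $\hat z_i$ have the form

$$
z_\tau^0+\sum_{c\le N}x_{ic}w_c+(\text{an }O^*(\epsilon)\text{ term depending only on }\tau)+O^*(\epsilon^2).
$$

Expanding (2) to first order, both $g_i(z)$ and $g_i(\hat z)$ have the form

$$
g_\tau+S_\tau\sum_{c\le N}x_{ic}w_c+(\text{an }O^*(\epsilon)\text{ term depending only on }\tau)+O^*(\epsilon^2).
$$

Substitute this into (4). Among the copies of an anchor, the first $N$ features have mean zero and second-moment matrix $C^{-1}/M$. So the terms that depend only on $\tau$ cancel against $x_{ic}$, and for $c\le N$,

$$
G_c=\frac1MS(C^{-1}w)_c+\epsilon\sum_{k=1,2}\phi_{kc}\mu_kg_k+\frac\epsilon2\sum_\tau\sigma_{\tau c}\mu_\tau g_\tau+O^*(\epsilon^2).
$$

In normalized form, this reads

$$
\frac{2}{\mu\epsilon}G_c=\bar S\big(C^{-1}(\omega-\omega^0)\big)_c+\sigma_{k(c)c}\,\bar g_{k(c)}+\sum_{\tau\ne k(c)}(\sigma_{\tau c}-\varsigma_{\tau c})\bar g_\tau+\mathrm{err}_c,
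\qquad\|\mathrm{err}_c\|\le2\gamma'.\tag{A.6}
$$

*Step 5: rest points.* By Step 3, a $\kappa_0$-rest point lies in the region of Step 4. Average (A.5) and (A.6) over the convex combination in the definition of a rest point. The left side of (A.6) then has norm at most $\gamma'$.

Applying $\bar S^{-1}$ and $C$ gives $\|\omega_c-\omega_c^0\|\le R$ for every $c$. By (A.2) and (A.5), the sum over $\tau\ne k(c)$ in (A.6) therefore vanishes. With $\sigma_c:=\sigma_{k(c)c}$, we obtain

$$
\Big\|\omega_c-\omega_c^0+\sum_{c'}C_{cc'}\sigma_{c'}\bar S^{-1}\bar g_{k(c')}\Big\|\le9\gamma'.
$$

Take the inner product with $p(r_{k(c)})$. This vector has norm at most $\sqrt2$, and its inner product with $\omega_c^0$ is $a_c$. The first bound in (A.3) now gives the first part of (A.1), because $9\sqrt2\,\gamma'+\frac32\cdot\frac\gamma3\le\gamma$. The last bound in (A.3), together with (A.5), gives the second part. ∎

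## Appendix B. Proofs

**Proof of Theorem 1.** *The optimal logits.* On $\mathbb R^n$, the function $\Phi$ is strictly convex because of its terms with $i=j$. It is coercive, because the term for a pair with different labels is coercive in $(z_i,z_j)$. By symmetry within each class, its minimizer is $z^*=\zeta s+b^*\mathbf 1$ for some $\zeta$ and $b^*$.

Let $\tilde y$ be the random mixed label, and put $\tilde s=2\tilde y-1$. Stationarity gives

$$
\operatorname{Cov}\big(\mathrm{sm}(\zeta\tilde s+b^*),\tilde s\big)=\operatorname{Cov}(\tilde y,\tilde s)>0,
$$

so $\zeta>0$.

*Claim.* Suppose that $q\ge0$, $\partial_bF=0$ and $\langle\nabla F,(w,b,q)\rangle\le0$. Then $\partial_qF\ge0$, and the inequality is strict if $q>0$.

To see this, put $\hat z=z-\epsilon qs$. The hypotheses say that

$$
\langle\nabla\Phi(z)+\nabla\Phi(\hat z),\mathbf 1\rangle=0,\qquad
\langle\nabla\Phi(z),z\rangle+\langle\nabla\Phi(\hat z),\hat z\rangle\le0.
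$$

Convexity gives $\langle\nabla\Phi(z),z-z^*\rangle\ge0$, and likewise for $\hat z$. Adding these two inequalities and using $\zeta>0$ yields

$$
\langle\nabla\Phi(z)+\nabla\Phi(\hat z),s\rangle\le0.
$$

Monotonicity of $\nabla\Phi$ gives $\langle\nabla\Phi(z)-\nabla\Phi(\hat z),s\rangle\ge0$, strictly if $q>0$. Since $\partial_qF=-\frac\epsilon2\langle\nabla\Phi(\hat z),s\rangle$, the claim follows.

*The relaxation is exact.* For $\beta\ge0$, let $F_\beta=F+\frac\beta2(\|w\|^2+q^2)$. It has a minimizer on the cone, by coercivity of $\Phi$. Optimality in $b$, and under scaling of $(w,b,q)$, shows that every minimizer satisfies the hypotheses of the claim.

If $q>\|w\|_1$ at a minimizer, then $\partial_qF=-\beta q\le0$, contradicting the claim. So $q=\|w\|_1$. With $\beta=0$, this shows that sets 2 and 3 coincide.

For the attack $\delta_i=-\epsilon s_i\xi$, the update is

$$
G=(\nabla_wF+\xi\,\partial_qF,\ \partial_bF),
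$$

evaluated at $q=\xi^\top w$. The KKT conditions for $F_\beta$ provide $\xi\in\partial\|w\|_1$ with $G=(-\beta(w+q\xi),0)$. With $\beta=0$, this shows that set 3 is contained in set 1.

Conversely, suppose that $G=0$. Then $\partial_bF=0$ and $\langle\nabla F,(w,b,\|w\|_1)\rangle=\langle G,(w,b)\rangle=0$. By the claim, $\partial_qF\ge0$, so it is a valid KKT multiplier. Hence the point lies in set 3.

*Polynomial time.* Take $\beta=(\kappa\epsilon)^2/25$. A minimizer $(w^\circ,b^\circ,q^\circ)$ of $F_\beta$ satisfies $\|(w^\circ,q^\circ)\|^2\le2\log2/\beta$. So its update, with the KKT vector $\xi^\circ$, has entries at most $2\beta q^\circ<\kappa\epsilon/2$ in absolute value. Also $|b^\circ|\le\|w^\circ\|_1+\epsilon q^\circ+\log n$, since otherwise $\partial_bF\ne0$.

Projected gradient descent therefore finds, in polynomial time, a point $(w,b,q)$ whose objective value is optimal up to any inverse polynomial. By strong convexity in $(w,q)$, these variables are close to $(w^\circ,q^\circ)$. By smoothness and convexity, $\nabla F$ is close to its value at the minimizer.

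Once $\|w-w^\circ\|_\infty\le\kappa\epsilon$, the attack $-\epsilon s_i\xi^\circ$ is $\kappa$-admissible at $(w,b)$. At sufficient accuracy, the entries of its update are at most $\kappa\epsilon$ in absolute value. ∎

**Proof of Theorem 2.** Apply Lemma 2 with $\gamma=10^{-4}$ and the design

$$
r=(0.6,\,0.8),\qquad r'=(0.601,\,0.801),\qquad m=(1,1).
$$

The network has two nodes, of types 1 and 2, joined by a positive edge, and both offsets are zero. Now $N=2$, so $O^*$ is simply $O$. We choose $\rho$ and $\epsilon_0$ small in terms of the constants of Lemma 2.

*Rest points are mixed.* By (A.1), up to errors of at most $16\gamma$,

$$
16u_1=0.017\,\sigma_1+0.201\,\sigma_2,\qquad 16u_2=-0.199\,\sigma_1+0.017\,\sigma_2.
$$

If $\sigma_1>\frac12$, then $u_2<-\gamma$, so $\sigma_2=-1$. This forces $u_1<-\gamma$ and $\sigma_1=-1$, a contradiction. The case $\sigma_1<-\frac12$ is symmetric. So every $\kappa_0$-rest point has $|\sigma_1|\le\frac12$.

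*A switching function.* Let $x$ be the feature vector of probe 1. Let $\sigma^{(t)}$ be coordinate 1 of its perturbation at time $t$, divided by $\epsilon$.

Consider the region where $\|\theta-\theta^0\|\le2R_\epsilon$ and $\|\omega_c-\omega_c^0\|\le R+1$ for $c=1,2$. By Step 4 and (A.2), the other three coordinates of this perturbation are forced to fixed values throughout the region. Collect these values in a vector $\delta'$ with first coordinate zero. Define $D(\theta)=P(\theta)^\top w_1$, where

$$
P(\theta)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\big(\mathrm{sm}(f_\theta(x+\delta'+\upsilon\iota_1))-e_1\big)\,d\upsilon
$$

for the exact attack, and $P(\theta)=\mathrm{sm}(f_\theta(x))-e_1$ for FGSM.

In this region $w_1\ne0$, by (A.2). So the loss is strictly convex in input coordinate 1, and an exact attack chooses an endpoint. The difference between the two endpoint losses is $2\epsilon D$. For either attack, therefore, whenever $\theta_t$ is in the region,

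$$
\sigma^{(t)}=\pm1,\qquad\sigma^{(t)}D(\theta_t)=|D(\theta_t)|.
$$

*Noise.* Write $G^{(t)}=G(\theta_t;\delta_t)$, $\Xi_t=\hat G_t-G^{(t)}$ and $H_t=\eta_0+\dots+\eta_t$. We have $\|\hat G_t\|\le6$, and $\sum_t\eta_t^2/H_t^2<\infty$ because the steps are bounded. By the martingale strong law, almost surely

$$
\sum_{j\le t}\eta_j\Xi_j=o(H_t),\qquad
\sum_{j\le t}\eta_j\sigma^{(j)}\langle\nabla D(\theta_j),\Xi_j\rangle\,\mathbb 1\{\|\theta_j-\theta^0\|\le2R_\epsilon\}=o(H_t).\tag{B.1}
$$

Work on this event, and suppose that a tail of $(\theta_t)$ lies in the ball of radius $\rho\epsilon$ about some $\theta^*$.

*The centre is a rest point.* By (5) and (B.1), the $\eta$-weighted averages of $G^{(t)}$ over this tail tend to zero. The map $G(\cdot;\delta)$ is $O(1)$-Lipschitz, so some convex combination of the $G(\theta^*;\delta_t)$ has norm $O(\rho\epsilon)$. Step 3 then gives $\|\theta^*-\theta^0\|<R_\epsilon$.

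Near $\theta^0$, expression (3) is $O(1)$-Lipschitz in $\theta$. So each $\delta_t$ in the tail is $\kappa_0$-admissible at $\theta^*$. Thus $\theta^*$ is a $\kappa_0$-rest point, and its vector $\sigma^*$ satisfies $|\sigma_1^*|\le\frac12$. By Step 5, the whole ball lies in the region considered above.

*The switching surface repels.* Subtract (A.6) at $\theta^*$ from (A.6) at $\theta_t$. This gives

$$
\Big\|\frac2{\mu\epsilon}G^{(t)}_1-(\sigma^{(t)}-\sigma_1^*)\bar g_1\Big\|\le5\gamma'+O(\rho)\le6\gamma'.
$$

By (A.3), $\bar p_1^\top\bar g_1\le-0.0009$. Also $\sigma^{(t)}(\sigma^{(t)}-\sigma_1^*)\ge\frac12$, and $6\sqrt2\,\gamma'<0.00003$. Hence

$$
-\sigma^{(t)}p_1^\top G_1^{(t)}\ge c_1\epsilon
$$

for a constant $c_1>0$ that does not depend on $\rho$ or $\epsilon$.

On the ball, $P=p_1+O(\epsilon)$, $w_1=O(\epsilon)$ and $G^{(t)}=O(\epsilon)$. The first two derivatives of $P$ are $O(1)$. Therefore

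$$
\langle\nabla D(\theta_t),G^{(t)}\rangle=p_1^\top G_1^{(t)}+O(\epsilon^2),\qquad\nabla^2D=O(1).
$$

Moreover, $\|\theta_{t+1}-\theta_t\|^2\le2\rho\epsilon\cdot6\eta_t$. Since $|D(\theta_{t+1})|\ge\sigma^{(t)}D(\theta_{t+1})$, Taylor's formula gives

$$
|D(\theta_{t+1})|\ge|D(\theta_t)|+\eta_t\big(c_1\epsilon-O(\epsilon^2)-O(\rho\epsilon)\big)-\eta_t\sigma^{(t)}\langle\nabla D(\theta_t),\Xi_t\rangle.
$$

For small $\rho$ and $\epsilon_0$, the bracket is at least $c_1\epsilon/2$. Summing and using (B.1) shows that $|D(\theta_t)|\to\infty$. This is impossible on a ball, which proves item 1.

For item 2, let $t$ be large. By (A.4), a full-batch step taken outside the ball $\|\theta-\theta^0\|<R_\epsilon$ decreases $\|\theta_t-\theta^0\|^2$ by at least $\eta_t\epsilon R_\epsilon$. A step taken inside that ball has length at most $6\eta_t$. Hence $\limsup_t\|\theta_t-\theta^0\|\le R_\epsilon=O(\epsilon)$. ∎

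**Proof of Theorem 3.** *Hardness.* An instance of Pure-Circuit is a set of nodes, each the output of exactly one gate. Cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to every node so that:

- a NOT gate negates an input that lies in $\{0,1\}$;
- a NOR gate outputs 1 if both inputs are 0, and outputs 0 if either input is 1;
- a PURIFY gate has one input and two outputs, at least one output lies in $\{0,1\}$, and both outputs equal the input when the input lies in $\{0,1\}$.

Finding a solution is PPAD-hard even when each node feeds at most two output nodes (Deligkas et al., 2022, Corollary 2.3).

Use $\gamma=1/640$ and the following design, with indices modulo 4:

$$
r=(0.6,\ 0.6+10^{-6},\ 0.8,\ 0.8+10^{-6}),\qquad r'_k=r_{k-1},\qquad m=(1,400,1,400).
$$

Then $\Gamma_{k,k+1}=0$. The number $I_k:=|\Gamma_{k,k-1}|/16=m_{k-1}/80$ equals $5$ for odd $k$ and $1/80$ for even $k$. In both cases,

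$$
\tfrac54|\Gamma_{kk}|\le I_k/8,\qquad\gamma\le I_k/8.
$$

For each circuit node $v$, create network nodes $(v,1),\dots,(v,4)$ of types $1,\dots,4$. For $k=2,3,4$, make $(v,k-1)$ the parent of $(v,k)$. Make $(v',4)$ a parent of $(v,1)$ whenever $v'$ is an input of the gate with output $v$. Join each node to its parents. The resulting graph has maximum degree at most 3.

In (A.1), the children of $c$ contribute nothing, because $\Gamma_{k,k+1}=0$. Each parent $c'$ contributes $\pm I_{k(c)}\sigma_{c'}$, and we control the sign through $s_{cc'}$. We can therefore choose edge signs and offsets so that

$$
|u_c/I_{k(c)}-A_c|\le\tfrac14,
$$

where $A_c$ is given by the following table. Here $c'$ and $c''$ denote parents of $c$.

| Node $c$ | $A_c$ |
|---|---|
| type 2, 3 or 4 | $\sigma_{c'}$ |
| output of NOT | $-\sigma_{c'}$ |
| output of NOR | $-\sigma_{c'}-\sigma_{c''}-1$ |
| the two outputs of PURIFY | $\sigma_{c'}+\frac12$ and $\sigma_{c'}-\frac12$ |

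Apply Lemma 2 with $\epsilon=(2N)^{-J}$. For $\kappa\le\kappa_0$, every $\kappa$-rest point is a $\kappa_0$-rest point. Given one, assign to $c$ the value 1 if $u_c\ge I_{k(c)}/4$, the value 0 if $u_c\le-I_{k(c)}/4$, and $\bot$ otherwise. This assignment is computable from $\theta$ alone. It has two properties:

- the values 1 and 0 imply $\sigma_c=1$ and $\sigma_c=-1$ respectively;
- $A_c\ge\frac12$ implies the value 1, and $A_c\le-\frac12$ implies the value 0.

Give the circuit node $v$ the value of $(v,1)$. If this value is 0 or 1, the two properties propagate it to $(v,4)$. The NOT and NOR conditions follow from the table, as does the PURIFY condition for inputs in $\{0,1\}$. For any $\sigma_{c'}$, at least one of $\sigma_{c'}\pm\frac12$ has absolute value at least $\frac12$, which gives the remaining PURIFY condition. So the assignment solves the circuit.

*Membership.* We use the standard fact that finding an approximate fixed point of a Lipschitz self-map of a cube is in PPAD, when the map can be evaluated to the required accuracy in polynomial time (Papadimitriou, 1994; Daskalakis et al., 2021).

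Define $\delta_{ic}(\theta)$ by evaluating (3) at $\delta'=0$, dividing by $\kappa$, and clipping to $[-\epsilon,\epsilon]$. This attack is $\kappa$-admissible. Let $\beta=(\kappa\epsilon)^2/10$ and $G=G(\theta;\delta(\theta))$. The entries of $G$ are at most 2 in absolute value. So $\theta\mapsto-G/\beta$ maps the cube $[-2/\beta,2/\beta]^{3(d+1)}$ to itself, with a polynomial Lipschitz constant.

Take an approximate fixed point, so that $e:=G+\beta\theta$ has norm at most $\kappa\epsilon/10$. Convexity of $\Psi_\delta$ gives

$$
\langle G,\theta\rangle\ge\Psi_\delta(\theta)-\Psi_\delta(0)\ge-\log3.
$$

Hence $\|G\|^2\le\|G\|\|e\|+\beta\log3$, and so $\|G\|<\kappa\epsilon$. Thus $\theta$ is a $\kappa$-rest point. In particular, such points always exist. ∎

**Proof of Proposition 1.** Without mixing, $\mathcal L$ is convex. By Danskin's theorem, its subdifferential is the convex hull of the updates for exact attacks.

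Let $\theta^\circ$ minimize $\mathcal L+\frac\beta2\|\theta\|^2$, with $\beta=(\kappa\epsilon)^2/10$. Then $-\beta\theta^\circ$ is a subgradient of $\mathcal L$, and its norm is at most $\sqrt{2\beta\log3}<\kappa\epsilon/2$. By the Lipschitz continuity of (3) and (4), every point within a suitable inverse-polynomial distance of $\theta^\circ$ is a $\kappa$-rest point.

The subgradient method finds such a point in polynomially many steps, by strong convexity. Each step takes polynomial time. Indeed, the attack maximizes a convex function of the logits over the image of a cube in the plane $V$, and this image is a polygon with at most $2d$ vertices. ∎
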